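\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{Four in One: A Direct Proof of the Fantastic Four Bounds\\ on Singular Values of Convolution Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral norm of a convolution layer measures how much the layer can amplify a perturbation of its input. Singla and Feizi proved that, for a filter of height $h$ and width $w$, this norm is at most $\sqrt{hw}$ times the norm of any of four reshapings of the filter. Existing proofs either pass to the frequency domain, or count overlapping patches and reach only two of the four bounds. In this work, we prove all four bounds by one short computation from the definition of convolution. The four reshapings are instances of a single block matrix, and the bound for that matrix takes one application of the Cauchy--Schwarz inequality and one change of summation index. The proof needs no Fourier transform, complex numbers, Kronecker products or tensor norms, and it quotes no earlier result on convolutions. It also applies to zero-padded, strided and dilated layers.
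\end{abstract}

\section{Introduction}

Spectral norms of layers enter generalization bounds \citep{bartlett}, the training of generative models \citep{miyato} and certificates of adversarial robustness \citep{cisse,tsuzuku}. For a convolution layer, the matrix in question is very large. A filter $\bL$ of size $c_{out}\times c_{in}\times h\times w$ acting on $n\times n$ images has a Jacobian $\bJ$ with $n^2c_{out}$ rows and $n^2c_{in}$ columns. \citet{singla} showed that four small matrices $\bR,\bS,\bT,\bU$, each a rearrangement of the entries of $\bL$, control its norm:
\[
\|\bJ\|_2\le \sqrt{hw}\,\min\left(\|\bR\|_2,\|\bS\|_2,\|\bT\|_2,\|\bU\|_2\right).
\]
Their proof starts from a theorem of \citet{sedghi}, which uses the discrete Fourier transform to reduce $\bJ$ to $n^2$ complex matrices, one for each frequency. It then factors these matrices in four ways using Kronecker products.

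Later proofs also work in the frequency domain. \citet{yi} bounds a zero-padded layer by its spectral density matrix and recovers the bounds for $\bR$ and $\bS$. \citet{grishina} give the shortest route to all four bounds that we know of. They bound $\bJ$ by the spectral density matrix, and bound that matrix by $\sqrt{hw}$ times the complex tensor spectral norm of $\bL$. They then quote an inequality of \citet{wang} between the norm of a tensor and the norms of its unfoldings. Recently, \citet{qing} also derived the bound for $\bT$ by factoring the frequency response.

For $\bT$, an older and more elementary argument exists \citep{cisse,tsuzuku}. Each output pixel is $\bT$ times an input patch, and each input pixel lies in at most $hw$ patches. Applied to the transposed layer, this also gives the bound for $\bU$. However, $\bR$ and $\bS$ do not map a patch to a pixel, and their bounds can be better than the other two by an arbitrarily large factor (Section~\ref{sec:comparison}).

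In this paper, we extend the counting argument so that it proves the whole theorem at once. The idea is to count overlaps on the input side and on the output side together. For example, the layer can be evaluated with $\bR$ in three steps:
\begin{enumerate}
\item At each position, stack $w$ horizontally adjacent input pixels. Every pixel is copied $w$ times, so the norm grows by a factor of exactly $\sqrt{w}$.
\item Multiply each stack by $\bR$, obtaining one partial result for each row of the filter. The norm grows by a factor of at most $\|\bR\|_2$.
\item Form each output pixel by adding $h$ partial results from vertically adjacent positions. Every partial result is used once, so the norm grows by a factor of at most $\sqrt{h}$.
\end{enumerate}
The other three matrices differ only in how the offsets of the filter are divided between the first and the last step. Appendix~\ref{sec:proof_thm} turns this into a five-line computation covering all four cases. Table~\ref{table:proofs} sets it beside the earlier proofs.

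These ways of evaluating a convolution are known from work on fast implementations. \citet{hadjis} call the three steps lowering, multiplication and lifting. Their three layouts correspond to $\bT$, $\bR$ and $\bU$, and the last is also the kn2row method of \citet{vasudevan}. The steps are moreover the spatial counterpart of the factorizations of \citet{singla}, with shifts in place of roots of unity, and norm estimates by such row--matrix--column products are standard in operator space theory \citep{pisier}. Our contribution is the observation that these layouts, combined with the overlap count of \citet{cisse} and \citet{tsuzuku}, give all four bounds without the frequency domain.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|l|}
\hline
Proof & Bounds obtained & Fourier analysis & Results quoted\\
\hline
\citet{tsuzuku} & $\bT$ (and $\bU$ by transposing) & no & none\\
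\hline
\citet{singla} & all four & yes & \citet{sedghi}\\
\hline
\citet{grishina} & all four, and a sharper one & yes & \citet{yi}, \citet{wang}\\
\hline
\textbf{This paper} & all four & no & none\\
\hline
\end{tabular}
\caption{What the proofs establish and what they rely on.}
\label{table:proofs}
\end{table}

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or an array, and $\|\cdot\|_2$ for the spectral norm of a matrix. Pixel positions $p,q$ range over $\ZZ_n^2$, the pairs of integers modulo $n$. For an image $\bX$, the vector of channel values at position $p$ is $\bX_p$, so that $\|\bX\|^2=\sum_p\|\bX_p\|^2$. The offsets of the filter form the rectangle
\[
\Omega=\{0,\dots,h-1\}\times\{0,\dots,w-1\}\subset\ZZ^2 .
\]
For $t=(k,l)\in\Omega$, the $c_{out}\times c_{in}$ matrix of weights $\bL_{:,:,k,l}$ is written $\bL_t$ or $\bL_{k,l}$. An offset is reduced modulo $n$ only when it is added to a position. Sets of offsets are listed in lexicographic order.

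\section{Main Results}\label{sec:main}

The setting of \citet{singla} is circular convolution with stride one. A filter $\bL\in\RR^{c_{out}\times c_{in}\times h\times w}$ sends $\bX\in\RR^{c_{in}\times n\times n}$ to the image $\bY\in\RR^{c_{out}\times n\times n}$ with
\begin{equation}\label{eq:conv}
\bY_p=\sum_{t\in\Omega}\bL_t\,\bX_{p+t}.
\end{equation}
This map is linear, so its Jacobian $\bJ$ is its matrix, and $\|\bJ\|_2=\max_{\bX\neq0}\|\bY\|/\|\bX\|$.

\begin{theorem}[\citealp{singla}]\label{thm:main}
Arrange the $hw$ blocks $\bL_{k,l}$ into the matrices
\begin{align*}
\bR&=\begin{bmatrix}\bL_{0,0}&\cdots&\bL_{0,w-1}\\ \vdots&\ddots&\vdots\\ \bL_{h-1,0}&\cdots&\bL_{h-1,w-1}\end{bmatrix},
&
\bS&=\begin{bmatrix}\bL_{0,0}&\cdots&\bL_{h-1,0}\\ \vdots&\ddots&\vdots\\ \bL_{0,w-1}&\cdots&\bL_{h-1,w-1}\end{bmatrix},\\[4pt]
\bT&=\begin{bmatrix}\bL_{0,0}&\bL_{0,1}&\cdots&\bL_{h-1,w-1}\end{bmatrix},
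&
\bU&=\begin{bmatrix}\bL_{0,0}^{T}&\bL_{0,1}^{T}&\cdots&\bL_{h-1,w-1}^{T}\end{bmatrix}^{T}.
\end{align*}
Then, for every $n\ge1$, the Jacobian of the layer \eqref{eq:conv} satisfies
\[
\|\bJ\|_2\le \sqrt{hw}\,\min\left(\|\bR\|_2,\|\bS\|_2,\|\bT\|_2,\|\bU\|_2\right).
\]
\end{theorem}

Appendix~\ref{sec:proof_thm} contains the complete proof. It depends on neither of the two supplementary statements below.

\subsection{Tightness analysis}

Writing the four matrices in a common form also shows how much the bounds can lose.

\begin{lemma}\label{lem:tight}
Let $n\ge\max(h,w)$, and let $\bM$ be any of $\bR,\bS,\bT,\bU$. Then $\|\bM\|_2\le\|\bJ\|_2$. If every entry of $\bL$ equals $1$, then $\|\bJ\|_2=\sqrt{hw}\,\|\bM\|_2$.
\end{lemma}

We prove this in Appendix~\ref{sec:proof_lemma}. Thus each bound is within a factor $\sqrt{hw}$ of the true norm, and the constant cannot be lowered in any of them. Taking $h=w=1$ recovers the exactness for $1\times1$ filters noted by \citet{singla}. For $\bM=\bT$, the lower bound appears in \citet[Corollary~1]{tsuzuku}, and our submatrix argument is the one that \citet{grishina} use in that case.

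\subsection{Padding, stride and dilation}

The only property of $\ZZ_n^2$ used in the proof is that a translation permutes the positions. The same is true of $\ZZ^2$, which gives the following statement (Appendix~\ref{sec:proof_prop}).

\begin{proposition}\label{prop:pad}
Extend a finite image $\bX$ by zeros to all of $\ZZ^2$. Fix a dilation $d\in\{1,2,\dots\}$ and a set of output positions $P\subseteq\ZZ^2$, and let $\bY_p=\sum_{t\in\Omega}\bL_t\bX_{p+dt}$ for $p\in P$. Then
\[
\|\bY\|\le\sqrt{hw}\,\min\left(\|\bR\|_2,\|\bS\|_2,\|\bT\|_2,\|\bU\|_2\right)\|\bX\|.
\]
\end{proposition}

Every stride and every amount of zero padding corresponds to a choice of $P$. Bounds for zero-padded layers were obtained through Toeplitz matrix theory by \citet{yi} and \citet{grishina}. The latter also give a bound that takes advantage of the stride.

\section{Comparison with existing proofs}\label{sec:comparison}

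The frequency-domain proofs have two stages. The first reduces $\bJ$ to the matrices $\sum_{k,l}\bL_{k,l}z_1^kz_2^l$ with $|z_1|=|z_2|=1$. Written out, it needs the two-dimensional Fourier transform, Parseval's identity, and the fact that the transform turns shifts into phases. The second stage bounds these complex matrices by the reshaped filters, either by factoring them or through the tensor norm. Our whole proof is about as long as the second stage. The first stage is replaced by the substitution $q=p+a$ in a finite sum. This comparison concerns Theorem~\ref{thm:main} only: we do not reprove the sharper tensor norm bound of \citet{grishina}.

The patch count is the special case of our computation in which the last step adds nothing together. It does not imply Theorem~\ref{thm:main}, even when applied to both $\bJ$ and $\bJ^T$. To see this, take $c_{in}=c_{out}=1$ and $h=w$, and let the filter be the $h\times h$ identity matrix. Then $\|\bT\|_2=\|\bU\|_2=\sqrt h$, so these two bounds give $\|\bJ\|_2\le h^{3/2}$. On the other hand $\|\bR\|_2=\|\bS\|_2=1$, so Theorem~\ref{thm:main} gives $\|\bJ\|_2\le h$. A constant image attains this value.

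\section{Conclusion}

We have proved the four bounds of \citet{singla} directly from the definition of convolution. Each reshaping of the filter corresponds to a way of evaluating the layer by copying, multiplying and adding. The number of copies times the number of summands is always $hw$, which explains why all four bounds have the same constant $\sqrt{hw}$.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof_thm}

\begin{proof}
Let $V=\{(k,0):0\le k<h\}$ and $H=\{(0,l):0\le l<w\}$ be the vertical and horizontal offsets. Each of the four matrices has the form $\bM=[\bL_{a+b}]_{a\in A,\,b\in B}$, with block rows indexed by $A$ and block columns by $B$:
\[
\begin{array}{c|cccc}
\bM & \bR & \bS & \bT & \bU\\
\hline
A & V & H & \{(0,0)\} & \Omega\\
B & H & V & \Omega & \{(0,0)\}
\end{array}
\]
In each case, every $t\in\Omega$ equals $a+b$ for exactly one pair $(a,b)\in A\times B$. Hence $|A||B|=hw$, and
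\begin{align*}
\|\bY\|^2
&=\sum_{p}\Big\|\sum_{a\in A}\sum_{b\in B}\bL_{a+b}\,\bX_{p+a+b}\Big\|^2
&&\text{by \eqref{eq:conv}}\\
&\le |A|\sum_{a\in A}\sum_{p}\Big\|\sum_{b\in B}\bL_{a+b}\,\bX_{p+a+b}\Big\|^2
&&\text{Cauchy--Schwarz: }\textstyle\|\sum_a\bv_a\|^2\le|A|\sum_a\|\bv_a\|^2\\
&= |A|\sum_{q}\sum_{a\in A}\Big\|\sum_{b\in B}\bL_{a+b}\,\bX_{q+b}\Big\|^2
&&\text{for each $a$, substitute $q=p+a$}\\
&\le |A|\,\|\bM\|_2^2\sum_{q}\sum_{b\in B}\|\bX_{q+b}\|^2
&&\text{the sum over $a$ is }\big\|\bM\,(\bX_{q+b})_{b\in B}\big\|^2\\
&= |A||B|\,\|\bM\|_2^2\,\|\bX\|^2
&&\text{for each $b$, $q+b$ runs over all positions.}
\end{align*}
Here $(\bX_{q+b})_{b\in B}$ is the column vector obtained by stacking these pixels. Therefore $\|\bJ\|_2\le\sqrt{hw}\,\|\bM\|_2$ for all four choices of $\bM$.
\end{proof}

\section{Proof of Lemma \ref{lem:tight}}\label{sec:proof_lemma}

\begin{proof}
Take $A,B\subseteq\Omega$ as in Appendix~\ref{sec:proof_thm}, and group the rows and columns of $\bJ$ by position. Since $n\ge\max(h,w)$, the elements of $\Omega$ are distinct modulo $n$. So the output positions $-a$ for $a\in A$ are distinct, and so are the input positions $b\in B$. By \eqref{eq:conv}, the block of $\bJ$ from input position $b$ to output position $-a$ is $\bL_{a+b}$. Thus $\bM$ is a submatrix of $\bJ$, up to the order of rows and columns, and $\|\bM\|_2\le\|\bJ\|_2$.

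Now let every entry of $\bL$ be $1$. Then $\bM$ is an all-ones matrix with $hw\,c_{in}c_{out}$ entries, so $\|\bM\|_2=\sqrt{hw\,c_{in}c_{out}}$. For the all-ones input, every entry of $\bY$ is $hw\,c_{in}$, and
\[
\|\bJ\|_2\ge\frac{\|\bY\|}{\|\bX\|}=hw\sqrt{c_{in}c_{out}}=\sqrt{hw}\,\|\bM\|_2 .
\]
Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

\section{Proof of Proposition \ref{prop:pad}}\label{sec:proof_prop}

\begin{proof}
Enlarging $P$ cannot decrease $\|\bY\|$, so we may take $P=\ZZ^2$. Let $\bM,A,B$ be as in Appendix~\ref{sec:proof_thm}. All sums below have finitely many nonzero terms. The same steps, with the substitution $q=p+da$, give
\begin{align*}
\|\bY\|^2
&\le |A|\sum_{q\in\ZZ^2}\sum_{a\in A}\Big\|\sum_{b\in B}\bL_{a+b}\,\bX_{q+db}\Big\|^2\\
&\le |A|\,\|\bM\|_2^2\sum_{q\in\ZZ^2}\sum_{b\in B}\|\bX_{q+db}\|^2
= hw\,\|\bM\|_2^2\,\|\bX\|^2 .\qedhere
\end{align*}
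\end{proof}

\end{document}
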